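# Kneading sequences and false starts in Max-Cut with increasing geometric edge weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give the $i$-th edge of $K_n$ in lexicographic order the weight $r^{N-i}$, where $N=\binom n2$. Marić studied these Max-Cut instances for $r>1$. We ask what happens for $0<r<1$.

Let $r_*\approx0.8398$ be the positive root of $r^7+r^2=1$. For $r<r_*$ and every $n$, the maximum cuts are exactly those produced by a greedy rule, which generates the kneading sequence of the tent map of slope $1/r$. No larger constant works for all $n$. The number of cuts that are the unique maximum for some $r\in(0,1)$ is $\sum_{p=1}^{n-1}2^{p-1}/p+O(2^{n/2})$, asymptotically a fraction $1/n$ of all cuts.

For $r$ close to $1$ and $n$ large, every maximum cut begins with a non-greedy "false start" ${+}{+}{-}{-}({+}{-})^{k-2}$. It then continues greedily, except possibly for a final alternating block when $n$ is odd and $r^{n-3}>1/2$. Outside that exceptional case we determine $k$ asymptotically.

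**Keywords:** Maximum cut, geometric weights, threshold polynomials, tent map, kneading sequences, parametric optimization

**2020 Mathematics Subject Classification:** Primary 90C27; Secondary 05C22, 37E05

## 1 Introduction

A maximum cut of an edge-weighted graph is a bipartition of the vertices whose crossing edges have the largest total weight. Marić [1] introduced a one-parameter family of instances on $K_n$, in which the edges
$$(1,2),(1,3),\dots,(1,n),(2,3),\dots,(n-1,n)$$
receive the weights $r^{N-1},r^{N-2},\dots,1$. For $1<r<2$ she determined which of the $\lfloor n/2\rfloor$ isolated cuts $\{1,\dots,k\}\mid\{k+1,\dots,n\}$ is heaviest. She conjectured that this cut is a maximum cut when $n\ge7$.

The same formula defines weights for $0<r<1$. These are new instances, because reading the lexicographic order backwards gives a colexicographic order. For $r\le1/2$ the best cut separates vertex $n$ from the rest, and at $r=1$ all balanced cuts tie. We ask for the phase diagram in between, a question that does not appear to have been considered.

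Our first result concerns the greedy rule that places the vertices $n,n-1,\dots,1$ in turn, each on the side that cuts more weight. This rule is exactly optimal for all $n$ when $r<r_*\approx0.8398$. Its decisions follow an orbit of the tent map of slope $1/r$, so the optimum is very sensitive to $r$. Our second result measures this sensitivity: as $r$ ranges over $(0,1)$,
$$(1+o(1))\,\frac{2^{n-1}}{n}$$
of the $2^{n-1}$ cuts occur as the unique maximum.

Our third result treats $r$ close to $1$ and $n$ large, where the greedy rule fails. Every maximum cut then starts with an explicit non-greedy word. If $n$ is even or $r^{n-3}\le1/2$, the rest of the cut is greedy, and we prove a scaling law for the length of the initial word. Otherwise one further alternating block may occur at the end. For the intermediate values of $r$ we determine the optimum only up to the choice of boundedly many initial signs.

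The greedy sequence itself is well known. It is the firing order in the duel of Cooper and Dutle [2], who proved that it tends to the Thue–Morse sequence as $r\to1$. Shallit [3] found the speed of convergence. Khovanova and Madhavarapu [4] studied the rule after a prescribed prefix, and we borrow their term *false start*. In those papers the rule is given in advance, whereas here both the rule and the prefix come out of a global optimization.

Signed expansions of this kind belong to the kneading theory of unimodal maps [5, 6, 7]. Lemma 4.3 and Proposition 4.5 are versions of classical facts from that theory, proved here for completeness. Exponentially many breakpoints were previously known for specially constructed parametric cut problems [8].

**Outline.** Section 2 fixes notation and proves the exchange inequalities. Section 3 explains the link with the tent map. Section 4 proves that greedy cuts are optimal below $r_*$ and counts the phases. Section 5 treats $r$ near $1$, and Section 6 lists what remains open.

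## 2 Preliminaries

Throughout, $0<r<1$. Rename vertex $v$ as $n-v$. For $0\le i<j<n$, exactly $\binom j2+i$ edges come after $\{i,j\}$ in the original order. This edge therefore has weight $a_jr^i$, where $a_j=r^{\binom j2}$.

A cut is a word $x=x_0\dots x_{n-1}$ of signs $\pm1$, taken up to negation. Put
$$S_j=\sum_{i<j}x_ir^i,\qquad T_j=\sum_{j\le l<n}a_lx_l,\qquad H(x)=\sum_{j<n}a_jx_jS_j .$$
Since $H$ is the uncut weight minus the cut weight, the maximum cuts are the minimizers of $H$. From $a_{l+1}=r^la_l$ we get
$$|T_j|\le \frac{a_j}{1-r^j}\qquad(j\ge1).\tag{1}$$

**Definition 2.1.** A word $x$ is *greedy at $j$* if $x_jS_j\le0$, and *greedy* if this holds at every index. A *run* is a maximal block of equal signs. A *turn* is an index $j$ with $x_{j+1}=-x_j$.

The next lemma is stated generally because it will be applied both to vertices and to pairs of vertices.

**Lemma 2.2 (Exchange Inequalities).** Let $0<q<1$, and let $A_i>0$ for $i$ in a finite interval of integers. Suppose the signs $y_i$ minimize $\sum A_iy_iY_i$, where $Y_{i+1}=Y_i+q^iy_i$ and the initial value of $Y$ is fixed. Put $U_i=\sum_{l\ge i}A_ly_l$. Then, for every $i$,

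- (a) $Y_iU_i\le0$;
- (b) $y_i(A_iY_i+q^iU_{i+1})\le0$.

If $i$ is a turn, then also

- (c) $y_i\big((A_i-A_{i+1})Y_i+q^i(1-q)U_{i+2}\big)\le0$;
- (d) $(qA_i/A_{i+1}-1)\,y_iY_i\le q^i(1-q)$.

*Proof.* Negating $y_i,\dots,y_{l-1}$ changes the objective by
$$-2\big[Y_i(U_i-U_l)+U_l(Y_l-Y_i)\big].$$
Taking the whole tail, one sign, and two signs gives (a), (b) and (c). Now add $q$ times (c) to $1-q$ times inequality (b) at $i+1$. The terms in $U_{i+2}$ cancel, leaving $(qA_i-A_{i+1})y_iY_i\le q^i(1-q)A_{i+1}$. ∎

The lemma applies to a maximum cut with $(q,A,y,Y,U)=(r,a,x,S,T)$. In particular, (a) shows that a maximum cut is greedy at its last index.

**Lemma 2.3 (Maximum Cuts Are Almost Greedy).** Let $x$ be a maximum cut.

- (a) If $r^j+r^{j+1}<1$, and in particular if $r^j\le1/2$, then $T_j$ has the sign of $x_j$, and $x$ is greedy at $j$.
- (b) For $2\le j<n$, we have $x_jS_j<r^j/(j-1)$.

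*Proof.* (a) By (1), $|T_{j+1}|\le a_jr^j/(1-r^{j+1})<a_j$. Now use Lemma 2.2(a).

(b) Along a run, $x_jS_j$ increases while the bound decreases. So it suffices to treat the end of a run. At $j=n-1$ the cut is greedy. At a turn, Lemma 2.2(d) gives $(r^{1-j}-1)x_jS_j\le r^j(1-r)$, and $r^{1-j}-1>(j-1)(1-r)$. ∎

## 3 Initial Observations

For a greedy word put $u_j=|S_j|/r^j$. Since $x_jS_{j+1}=r^j(1-u_j)$,
$$u_0=0,\qquad u_{j+1}=\frac{|u_j-1|}{r},\qquad x_jx_{j+1}=\operatorname{sgn}(u_j-1)\quad\text{if }u_j\ne1.\tag{2}$$
Thus $(u_j)$ is the orbit of the critical value of a tent map of slope $1/r$. With $x_0=+$, the signs $x_j$ form its kneading sequence, written as the coefficients of the kneading determinant [7]. A tie $S_p=0$ with $p\ge1$ occurs exactly when the critical point is periodic with period dividing $p$.

**Observation 3.1.** All greedy cuts have the same weight, because $H=-\sum a_jr^ju_j$ and the $u_j$ do not depend on how ties are broken.

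Table 1 lists the greedy cuts for $n=6$.

| Interval of $r$ (rounded) | Greedy cut | Polynomial vanishing at the right endpoint |
|---|---|---|
| $(0,\ 0.5188)$ | `+-----` | $1-r-r^2-r^3-r^4$ |
| $(0.5188,\ 0.5437)$ | `+----+` | $1-r-r^2-r^3$ |
| $(0.5437,\ 0.5807)$ | `+---+-` | $1-r-r^2-r^3+r^4$ |
| $(0.5807,\ 0.6180)$ | `+---++` | $1-r-r^2$ |
| $(0.6180,\ 0.6610)$ | `+--+--` | $1-r-r^2+r^3-r^4$ |
| $(0.6610,\ 1)$ | `+--+-+` | |

*Table 1: Greedy cuts of $K_6$. By Theorem 4.1 they are the maximum cuts for $r<r_*$.*

## 4 Polynomial Characterization

### 4.1 The Greedy Range

Let $r_*\in(0.8,0.84)$ be the positive root of $r^7+r^2=1$.

**Theorem 4.1 (Optimality of Greedy Cuts).** For $0<r<r_*$ and every $n$, the maximum cuts are exactly the greedy cuts. For $r_*<r<1$ and $n=5$, the greedy cut is not a maximum cut.

*Proof.* Let $r<r_*$. By Observation 3.1, it suffices to show that a maximum cut $x$ is greedy. Since $0.84^4+0.84^5<1$, Lemma 2.3(a) applies to all $j\ge4$.

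Suppose $j\in\{1,2,3\}$ is the last index at which $x$ is not greedy. We may assume $x_j=+$ and $S_j>0$. Then $j<n-1$, and greediness at $j+1$ gives $x_{j+1}=-$.

**Case 1: $j=3$.** Lemma 2.3(a) forces $r>0.8$. Hence $S_3\ge r+r^2-1>0.44$. But Lemma 2.3(b) gives $S_3<r^3/2<0.3$.

**Case 2: $j=2$.** Lemma 2.3(b) excludes $S_2=1+r$, so $x$ begins with ${+}{-}{+}{-}$. Lemma 2.2(c) gives $-rT_4\ge1-r^2$. For $r\le0.8$ this is impossible, since
$$r|T_4|\le \frac{r^7}{1-r^4}<0.356<1-r^2 .$$
So $r>0.8$. As $1-r^2>r^7$, we have $T_4<-r^6=-a_4$. By Lemma 2.3(a), this forces $x_4=-$, then $T_5<0$, and then $x_5=-$. But
$$S_5=(1-r)(1+r^2)-r^4<0.4-0.8^4<0,$$
so $x$ is not greedy at $5$.

**Case 3: $j=1$.** Now $x$ begins with ${+}{+}{-}$, and Lemma 2.2(c) gives $-rT_3\ge1$. Since $r|T_3|\le r^4/(1-r^3)$, again $r>0.8$. If one of $x_3,\dots,x_6$ is absent or positive, then
$$-rT_3\le r^4+r^7+r^{11}+\frac{r^{22}}{1-r^7}<0.98 .$$
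Hence $x_3=\dots=x_6=-$. But $S_6=(1+r)(1-r^2-r^4)<0$, so $x$ is not greedy at $6$.

Each case is contradictory, which proves the first assertion. For $n=5$ and $r>r_*$, the greedy cut is ${+}{-}{-}{+}{-}$. Its weight minus that of ${+}{-}{+}{-}{-}$ is $r(1-r)(1-r^2-r^7)<0$. ∎

### 4.2 Threshold Polynomials

Put $\alpha=1/\sqrt2$. We will see that almost all phases lie below $\alpha$.

**Definition 4.2.** For $p\ge1$, let $R_p$ be the set of $r\in(0,\alpha)$ for which the orbit (2) first returns to $0$ at time $p$. The *threshold polynomial* of $r\in R_p$ is $S_p(t)=\sum_{i<p}x_it^i$, where $x$ is greedy for $r$ and $x_0=+$.

These are kneading polynomials; see [7, 9]. Each $R_p$ is finite, and $R_1=R_2=\emptyset$.

**Lemma 4.3 (Transversality).** Let $r\le\alpha$, and let $x_0\dots x_{p-1}$ be greedy for $r$, with $x_0=+$ and $S_p(r)=0$. Then $S_p'(r)<0$.

*Proof.* A zero requires $r>1/2$. Induction using $|S_{j+1}|=\big||S_j|-r^j\big|$ then gives $|S_j|\le r^{j-1}$. Consequently
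$$|S_j+S_{j+1}|=\big|2|S_j|-r^j\big|\le(2-r)r^{j-1}\qquad(1\le j<p).$$
Since $S_p=0$ and $S_1+S_2=2-r$,
$$-rS_p'(r)=\sum_{j=1}^pS_j=\sum_{\substack{j<p\\ j\text{ odd}}}(S_j+S_{j+1})>(2-r)\Big(1-\frac{r^2}{1-r^2}\Big)\ge0.\qquad∎$$

Call the words ${+}{-}({-}{+})^s{-}{-}$ with $s\ge0$, and their negatives, *forbidden*. If $x_j\dots x_l$ is forbidden, summing a geometric series gives
$$x_jS_j+x_lS_l=r^j\,\frac{2r^2-1+r^{2s+3}}{1+r}.\tag{3}$$
This identity uses only the increments $S_{i+1}-S_i=x_ir^i$. Its right side is positive for $r\ge\alpha$.

**Lemma 4.4 (Few Cuts Above $\alpha$).**

- (a) There are $O(2^{n/2})$ words of length $n$ with no forbidden factor.
- (b) There are $O(2^{n/2})$ cuts that are maximum for some $r\in[\alpha,1)$.

*Proof.* (a) Let $b$ be the length of the first run. All later runs have length at most $2$, by the case $s=0$. If two successive later runs of length $2$ start an odd distance apart, then the stretch from the sign preceding the first to the end of the second is forbidden. So all these runs start at positions of one parity. The word is determined by $x_0$, $b$, this parity and the set of starting positions. That leaves at most $\sum_b4\cdot2^{(n-b)/2}$ words.

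(b) For $\alpha\le r\le3/4$, a maximum cut is greedy, so by (3) it has no forbidden factor. For $r\ge3/4$, the right side of (3) exceeds $r^j/14$. For $j\ge2$ the left side is less than $2r^j/(j-1)$, by Lemma 2.3(b). Hence no forbidden factor starts at an index $j\ge29$, and (a) applies. ∎

**Proposition 4.5 (Number of Thresholds).** $|R_p|=2^{p-1}/p+O(2^{p/2})$.

*Proof.* Let $X$ be the set of the $2^p$ infinite sign sequences with $x_{i+p}=-x_i$. For $x\in X$ put
$$v_j(t)=x_j\sum_{l\ge0}x_{j+l}t^l,\qquad J(x)=\{t\in[0,\alpha]: v_j(t)\ge0\text{ for all }j\}.$$
There are at most $p$ distinct functions $v_j$. The set $J(x)$ is closed and contains $[0,1/2]$.

**Step 1: $J(x)$ is an interval.** Let $0<t\in J(x)$. The numbers $\hat S_j=-\sum_{l\ge j}x_lt^l$ have increments $x_jt^j$ and satisfy $x_j\hat S_j\le0$. If $v_0(t)=0$, then $\hat S_j=S_j(t)$, so $x$ is greedy for $t$. The identity $v_0(t)=x_0S_p(t)/(1+t^p)$ and Lemma 4.3 then give $v_0'(t)<0$.

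By shifting, every $v_j$ that vanishes at a point of $J(x)$ has negative derivative there. Thus $J(x)$ contains a left neighbourhood of each of its positive points. It follows that $J(x)=[0,\rho(x)]$ for some $\rho(x)$, and that no $v_j$ vanishes on $[0,\rho(x))$.

**Step 2: The fibres of $\rho$.** If $\rho(x)=\alpha$, then (3) applied to $\hat S$ shows that $x$ has no forbidden factor. This accounts for $O(2^{p/2})$ sequences.

For $r<\alpha$, Step 1 shows that $\rho(x)=r$ exactly when some shift of $x$ is greedy for $r$ with $S_p(r)=0$. By (2), this requires $r\in R_d$ for some $d\mid p$. For such an $r$, the set $X$ contains $2^{p/d}$ greedy sequences, one for each way of breaking the ties. These are permuted by the shift by $d$, so $|\rho^{-1}(r)|\le d\,2^{p/d}$.

When $d=p$ there is equality. Indeed, for a greedy $x$ we have $v_j(r)=0$ only if $p\mid j$, and the shift by $p$ negates $x$. So the $2p$ shifts of $x$ are distinct.

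**Step 3: Counting.** We obtain $2p|R_p|\le2^p$ for every $p$, and hence
$$0\le2^p-2p|R_p|\le O(2^{p/2})+\sum_{\substack{d\mid p\\3\le d\le p/2}}2^{d+p/d}=O(2^{p/2}).\qquad∎$$

### 4.3 The Phase Diagram

**Theorem 4.6 (Number of Phases).**

- (a) The points of $R_1\cup\dots\cup R_{n-1}$ divide $(0,\alpha)$ into open intervals. On each interval the maximum cut is unique and constant, and different intervals have different maximum cuts. At $r\in R_p$ there are exactly $2^{\lfloor(n-1)/p\rfloor}$ maximum cuts.
- (b) The number of cuts that are the unique maximum cut for some $r\in(0,1)$ is
$$\sum_{p=1}^{n-1}\frac{2^{p-1}}p+O(2^{n/2})=(1+o(1))\frac{2^{n-1}}n .$$

*Proof.* (a) By Theorem 4.1 we may speak of greedy cuts. Away from the listed points none of $S_1,\dots,S_{n-1}$ vanishes, so the greedy cut is unique and locally constant. At $r\in R_p$ there is a free choice at each positive multiple of $p$ below $n$.

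Fix $x$ with $x_0=+$. Let $I_j$ be the set of $r\in(0,\alpha)$ for which $x_0\dots x_{j-1}$ is greedy, so that $I_1=(0,\alpha)$. If $I_j$ is an interval, then $S_j$ has at most one zero in it by Lemma 4.3, and $I_{j+1}$ is again an interval. Hence $I_n$ is an interval. At a point of $I_n\cap R_p$ with $p<n$, the polynomial $S_p$ changes sign, so that point is not interior to $I_n$. Thus $x$ is greedy on at most one of our intervals.

(b) By (a), the range $r<\alpha$ contributes exactly $1+\sum_{p<n}|R_p|$ cuts. Apply Proposition 4.5 and Lemma 4.4(b). ∎

**Remark 4.7.** The thresholds in [1] move with $n$. Those below $\alpha$ stay fixed, and increasing $n$ only subdivides the phases.

## 5 Global optimality near $r=1$

Put $\varepsilon=\ln(1/r)$. Call $(n,r)$ *regular* if $n$ is even or $r^{n-3}\le1/2$. For $k\ge2$ define the *false start*
$$F_k={+}{+}{-}{-}({+}{-})^{k-2}.$$
It has length $2k$, and for $k\ge3$ its last non-greedy index is $2k-2$.

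The argument is by compactness. Consider any sequence of triples $(n,r,x)$ with $n\to\infty$, $r\to1^-$ and $x$ a maximum cut. We pass to subsequences freely, and Lemmas 5.1–5.4 refer to all sufficiently late terms. In particular, we assume that the parity of $n$ and regularity do not vary.

### 5.1 Reduction to Pairs

**Lemma 5.1 (Pairing).** We have $x_0+x_1+x_2+x_3=0$. For every even $j$ with $4\le j\le n-2$, we have $x_{j+1}=-x_j$, and $x$ is greedy at $j+1$.

*Proof.* Put $\sigma_j=S_j/r^j$, so that $x_j\sigma_j<1/(j-1)$ by Lemma 2.3(b). For $j\le4$ we have $\sigma_j=x_0+\dots+x_{j-1}+o(1)$. The bound at $j=2$ gives $|x_0+x_1+x_2|=1$. The bound at $j=3$ then gives the first assertion, so $\sigma_4=o(1)$.

Suppose $j\ge4$ is even and $|\sigma_j|\le1/2$. Then $x_j\sigma_{j+1}\ge1/2>1/j$. This forces the greedy choice $x_{j+1}=-x_j$, and so
$$\sigma_{j+2}=\frac{\sigma_j+(1-r)x_j}{r^2}.$$
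If $|\sigma_j|\le1/3$, then $|\sigma_{j+2}|\le1/2$, since $r$ is near $1$. Otherwise $x$ is greedy at $j$, and $|\sigma_{j+2}|=(|\sigma_j|-(1-r))/r^2\le|\sigma_j|$. Induction completes the proof. ∎

Put $m=\lfloor n/2\rfloor$, $q=r^2$, $y_i=x_{2i}$ and $Y_i=S_{2i}/(1-r)$. Let
$$A_i=a_{2i}-a_{2i+1}=r^{i(2i-1)}(1-q^i)\qquad(2\le i<m).$$
For odd $n$ include also the index $m$, with $A_m=a_{n-1}$. Then $Y_2=O(1)$, and $Y_{i+1}=Y_i+q^iy_i$ for $2\le i<m$.

Among paired words with the same first four signs, $H$ equals a constant plus $(1-r)\sum_{i\ge2}A_iy_iY_i$. So Lemma 2.2 applies to $y$, with $U_i=T_{2i}$. From now on, turns and runs refer to $y$.

For $2\le i\le m-2$ let
$$\theta_i=\frac{qA_i}{A_{i+1}}=r^{1-4i}\,\frac{1-q^i}{1-q^{i+1}}.$$
The last fraction increases with $i$ and is at least $i/(i+1)$. Therefore
$$\ln\theta_{i+1}-\ln\theta_i\ge4\varepsilon,\qquad \ln\theta_i\ge(4i-1)\varepsilon-1/i.\tag{4}$$
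By Lemma 2.2(d), every turn $i\le m-2$ satisfies
$$(\theta_i-1)\,y_iY_i\le2\varepsilon.\tag{5}$$

Introduce the scale $L=\min(n,\varepsilon^{-1/2})\to\infty$, and put $t_i=2i/L$. For fixed $\eta>0$,
$$\text{every turn } i\le m-2 \text{ with } y_iY_i\ge\eta \text{ has } t_i\le1+o(1).\tag{6}$$
Indeed, (4) and (5) give $(4i-1)\varepsilon-1/i\le2\varepsilon/\eta$. Hence $2i\sqrt\varepsilon\le1+o(1)$, and also $2i\le n$.

### 5.2 The Limit Shape

Let $\beta_n=2a_{n-1}/(\varepsilon L^2)$ for odd $n$, and $\beta_n=0$ for even $n$. We may assume that
$$\varepsilon L^2\to\kappa\in[0,1],\qquad n/L\to\Lambda\in[1,\infty],\qquad\beta_n\to\beta\in[0,\infty],$$
and that $y_m$ is constant when $n$ is odd. Either $\kappa=1$ or $\Lambda=1$. If $\Lambda=\infty$, then $\beta_nn/L\to0$. In particular $\beta=0$ in the regular case, since $r^{n-3}\le1/2$ implies $\Lambda=\infty$.

Let $h_n$ interpolate the values $h_n(t_i)=2Y_i/L$ linearly for $2\le i\le m$, and be constant outside $[t_2,t_m]$. Its slopes are $q^iy_i$. We may therefore assume that $h_n\to h$ locally uniformly and $h_n'\to h'$ weak-$*$, where $h$ is $1$-Lipschitz and $h(0)=0$.

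Put $g(t)=te^{-\kappa t^2/2}$. Uniformly for $i<m$ with $t_i$ bounded, $q^i\to1$ and $A_i/(\varepsilon L)=g(t_i)+o(1)$. When $\Lambda=\infty$, the tails are controlled by $A_i/(\varepsilon L)\le t_ie^{-t_i^2/4}$. Hence
$$\frac4{\varepsilon L^3}\sum_{i=2}^{m-1}A_iy_iY_i\to\int_0^\Lambda ghh',\qquad
\frac2{\varepsilon L^2}\sum_{l=i}^{m-1}A_ly_l=\int_{t_i}^\Lambda gh'+o(1),\tag{7}$$
the second uniformly in $i$. For odd $n$, the greedy last sign adds $-\beta_n|h_n(t_m)|$ to the first expression and $\beta_ny_m$ to the second.

Define
$$\tau_c(t)=\min\big(t,\max(2c-t,0)\big),\qquad
\Psi(c)=1-\int_1^{\min(2,\Lambda/c)}s\,e^{-\kappa c^2(s^2-1)/2}\,ds .$$
The function $\Psi$ is strictly increasing on $[1/2,1]$, because the integrand decreases strictly in $c$ if $\kappa>0$, and the upper limit does so if $\Lambda=1$. Also $\Psi(1)>0$.

**Lemma 5.2 (Limit Shape).** Suppose $\beta<\infty$. After negating $x$ if necessary, $h=\tau_c$ on $[0,1]$ for some $c\in(1/2,1]$. If $\beta=0$, then $c<1$ and $\Psi(c)=0$. If $\Lambda=\infty$, then $c^2>1/2$.

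*Proof.* Let $f$ be $1$-Lipschitz with $f(0)=0$. Choosing each sign $y_i$ so that the profile moves towards $f$ gives competitors whose profiles converge locally uniformly to $f$. The limits (7) hold for them too. So $h$ minimizes
$$\mathcal E(f)=\int_0^\Lambda gff'-\beta|f(\Lambda)|=\frac12\int_{[0,\Lambda]}f^2\,d\nu-\beta|f(\Lambda)|$$
among such functions, where $d\nu=-g'\,dt+g(\Lambda)\delta_\Lambda$. The terms at $\Lambda$ are omitted when $\Lambda=\infty$. The measure $\nu$ has strictly negative density on $[0,1)$ and is nonnegative on $[1,\Lambda]$.

Put $c=(1+|h(1)|)/2$. The Lipschitz condition gives $|h|\le\tau_c$ on $[0,1]$ and $|h|\ge\tau_c$ on $[1,\Lambda]$. Replacing $|h|$ by $\tau_c$ on $[0,1]$ cannot lower $\mathcal E$, so $|h|=\tau_c$ there.

Suppose $c=1/2$, and pass to $\max(|h|,\tau_{1/2+\delta})$. This lowers the contribution of $[0,1)$ by an amount of order $\delta$, and raises the rest by at most $O(\delta^2)$. That is impossible, so $c>1/2$. Thus $h$ has constant sign on $(0,1]$, which we take to be positive.

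If $\beta=0$, then $\mathcal E(\tau_c)\le\mathcal E(h)$, so $c$ minimizes $b\mapsto\mathcal E(\tau_b)$ on $[1/2,1]$. We compute
$$\frac d{db}\mathcal E(\tau_b)=2\int_{[b,\Lambda]}\tau_b\,d\nu=2\Big(bg(b)-\int_b^{\min(2b,\Lambda)}g\Big)=2b\,g(b)\Psi(b).$$
Since $\Psi(1)>0$, we get $c<1$ and $\Psi(c)=0$. Finally, if $\Lambda=\infty$, then $\beta=0$ and $\Psi(1/\sqrt2)=2e^{-3/4}-1<0$. ∎

### 5.3 From the Limit Shape to Exact Signs

Fix the sign of $x$ as in Lemma 5.2 if $\beta<\infty$, and by $y_m=-$ if $\beta=\infty$. Let $k$ be the least index in $[2,m)$ with $y_k=-$, and put $k=m$ if there is none.

**Lemma 5.3 (The False Start).** The word $x$ begins with $F_k$, and $k\to\infty$. Along a subsequence, one of the following holds:

- (i) $k=m$, and $(n,r)$ is not regular;
- (ii) $k<m$, $\beta<\infty$ and $t_k\to c$.

*Proof.* **Step 1: The index $k$.** Suppose $\beta=\infty$. Then $\Lambda=1$, and by (7) the term $A_my_m$ dominates in Lemma 2.2(b). So $y_i=+$ for all $2\le i<m$, and (i) holds. Moreover $U_2/\varepsilon\to-\infty$.

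Now suppose $\beta<\infty$, and put
$$\phi(t)=g(t)h(t)+\int_t^\Lambda gh'+\beta y_m ,$$
with the last term omitted for even $n$. Lemma 2.2(b) and (7) give $y_i\phi(t_i)\le o(1)$, uniformly for $2\le i<m$ with $t_i\le1$. If $\phi$ were positive at a point of $[0,c]$, all signs near that point would be negative. This contradicts $h'=1$ on $(0,c)$, so $\phi\le0$ on $[0,c]$.

As $\phi'=g'h>0$ on $(0,1)$, we get $\phi<0$ on $[0,c)$. Therefore $t_k\ge c-o(1)$, and again
$$U_2/\varepsilon=\tfrac12L^2(\phi(0)+o(1))\to-\infty.$$
If $c<1$, then $h$ decreases just after $c$, while $h_n$ increases up to $t_k$. So (ii) holds. If $c=1$, then $\beta>0$ and $(n,r)$ is not regular. In that case either $k=m$, or (6) applied to the turn $k-1$ gives $t_k\to1$.

**Step 2: The first four signs.** These signs enter $H$ only through $\sum_{j<4}a_jx_jS_j+S_4T_4$. For each of the six balanced words of length four, the two uncut edges have exponents summing to $5$. So the first term is the same for all six, up to $O(\varepsilon^2)$.

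We have $S_4=4\varepsilon+O(\varepsilon^2)$ for ${+}{+}{-}{-}$, and $S_4\le2\varepsilon+O(\varepsilon^2)$ for the other five words. Since $T_4/\varepsilon=U_2/\varepsilon\to-\infty$, the word ${+}{+}{-}{-}$ is strictly best. ∎

**Lemma 5.4 (Later Turns).** In case (ii), for every fixed $\eta>0$, all turns $i\in[k,m-2]$ satisfy $y_iY_i<\eta$.

*Proof.* Suppose a turn violates this along a subsequence. By (6), $t_i\le1+o(1)$. Since $h>0$ on $[c,1]$, we have $Y_l\to\infty$ uniformly for $k\le l\le i$. So $y_i=+$, and there is a turn $i'\in[k,i)$ with $y_{i'}=-$. Now (5) gives $\theta_{i'}\ge1-o(\varepsilon)$ and $\theta_i\le1+o(\varepsilon)$. This contradicts the first inequality in (4). ∎

**Theorem 5.5 (Structure of Maximum Cuts Near $r=1$).** There are absolute constants $r_0<1$ and $n_0$ with the following property. For $r_0<r<1$ and $n\ge n_0$, every maximum cut has, up to negation, the form
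$$x=F_k\,G\,Z,\qquad k\ge3,$$
where $x$ is greedy at every index of the possibly empty word $G$. If $(n,r)$ is regular, then $Z$ is empty. Otherwise $Z$ is $({+}{-})^l$ or $({-}{+})^l$ for some $l\ge0$, followed by one greedy sign.

*Proof.* If not, take a sequence of counterexamples with $n\to\infty$ and $r\to1$. Case (i) of Lemma 5.3 has the stated form, so we are in case (ii).

In the regular case put $z=m$. Then $y_{m-1}Y_{m-1}\le0$, by Lemma 2.2(a) for even $n$ and by Lemma 2.3(a) for odd $n$. In the non-regular case let $z$ be the first index of the last run of $y_k\dots y_{m-1}$. Since $y_iY_i$ increases along runs, Lemma 5.4 gives, for every fixed $\eta>0$,
$$y_iY_i<\eta\qquad(k\le i<z).\tag{8}$$

By Lemma 5.1, it remains to show that $y_iY_i\le0$ in this range. For $q^i\le1/2$ this follows from Lemma 2.3(a). If $\Lambda=1$, then $Y_i\to\infty$ throughout the range, and (8) suffices. So assume $\Lambda>1$, whence $\kappa=1$.

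Let $\tilde Y$ start from $\tilde Y_k=Y_k=2r+\sum_{i=0}^{k-1}q^i$. Let it use the signs $\tilde y_i=-$ for $k\le i<2k+2$, and $\tilde y_i=(-1)^{i+1}$ afterwards. It decreases until
$$\tilde Y_{2k+2}=\frac{(1-q^k)^2}{1-q}+2r-q^{2k}-q^{2k+1}=\frac{c^2}2+o(1).$$
Uniformly for $i\ge2k+2$,
$$\tilde Y_i=\tilde Y_{2k+2}-\frac{q^{2k+2}-(-q)^i}{1+q}=\frac{c^2-1+(-q)^i}2+o(1).$$
Consider those $i$ with $2k+2\le i<m$ and $q^i>1/2$.

- If $i$ is odd, then $\tilde Y_i\le-1/4+o(1)$.
- If $i$ is even and $\Lambda<\infty$, then $q^i\to1$ and $\tilde Y_i=c^2/2+o(1)$.
- If $i$ is even and $\Lambda=\infty$, then $\tilde Y_i\ge(c^2-\frac12)/2-o(1)$, and $c^2>1/2$ by Lemma 5.2.

So there is a fixed $\eta>0$ such that $\tilde y_i\tilde Y_i\le-\eta$ whenever $k\le i<m$ and $q^i>1/2$. By (8) and induction, $y_i=\tilde y_i$ and $Y_i=\tilde Y_i$ for all such $i<z$. Thus $x$ has the stated form, a contradiction. ∎

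**Corollary 5.6.** A maximum cut can be found with $O(n^3)$ arithmetic operations and comparisons, uniformly in $r\in(0,1)$.

*Proof.* If $S_j=0$, negating the tail from $j$ preserves $H$ and the forms described above. So greedy ties may be broken in a fixed way. For $r\le r_0$, Lemma 2.3(a) leaves boundedly many prefixes to be continued greedily. For $r>r_0$ and $n\ge n_0$, Theorem 5.5 leaves $O(n^2)$ candidates. Each candidate is built and evaluated in $O(n)$ operations. ∎

### 5.4 Scaling Law

In the regular case, $2k-2$ is the last index at which the maximum cut is not greedy.

**Theorem 5.7 (Length of the False Start).** Let $\xi=\xi(n,r)$ be the unique solution in $(0,n)$ of
$$(1-\varepsilon\xi^2)\,e^{-\varepsilon\xi^2/2}=e^{-\varepsilon\min(2\xi,n)^2/2}.$$
As $n\to\infty$ and $r\to1^-$ through regular pairs, every maximum cut satisfies $2k\sim\xi$. In particular,
$$2k\sim\frac n{\sqrt3}\quad\text{if }\varepsilon n^2\to0,\qquad\qquad 2k\sim\frac{c_*}{\sqrt{1-r}}\quad\text{if }\varepsilon n^2\ge4c_*^2,$$
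where $c_*\approx0.7634$ is the positive root of $1-c^2=e^{-3c^2/2}$.

*Proof.* Let $\Psi_n$ be $\Psi$ with $(\kappa,\Lambda)$ replaced by $(\varepsilon L^2,n/L)$. It increases strictly from $-1/2$ to $1$ on $(0,n/L)$. Evaluating the integral shows that its zero is $\xi/L$.

Every sequence has a subsequence to which Lemmas 5.2 and 5.3(ii) apply with $\beta=0$. Along it $2k/L\to c\in(1/2,1)$, where $\Psi(c)=0$. Since $\Psi_n\to\Psi$ pointwise and $\Psi$ is strictly increasing near $c$, also $\xi/L\to c$. Hence $2k\sim\xi$.

If $\varepsilon n^2\to0$, then $\Psi(c)=(3-c^{-2})/2$. If $\varepsilon n^2\ge4c_*^2$, then $\xi=c_*/\sqrt\varepsilon$. ∎

**Remark 5.8.** As $n\to\infty$ and $r\to1^-$, greedy cuts with $x_0=+$ converge termwise to the Thue–Morse sequence [2]. By Lemma 5.3, maximum cuts converge instead to ${+}{+}{-}{-}({+}{-})^\infty$.

## 6 Conclusion

For $r>1$, the maximum cuts of this family are described in [1], conjecturally, by $\lfloor n/2\rfloor$ phases. For $r<1$ we have shown that there are about $2^{n-1}/n$ phases, almost all of them bounded by roots of kneading polynomials. Near $r=1$ and for large $n$, the optimum makes a long false start before following the greedy rule.

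Three questions are left open.

1. The constants $r_0$ and $n_0$ come from compactness and are not explicit. For $r_*\le r\le r_0$ we show that the optimum is greedy from index $\ln2/\ln(1/r)$ on, but we do not identify the earlier signs. For fixed $r$ and large $n$, is every maximum cut either greedy or a greedy continuation of some $F_k$?
2. The sharpness of $r_*$ is witnessed by $n=5$. How far does the greedy range extend when $n$ is large?
3. How long is the final block $Z$ when $(n,r)$ is not regular?

## References

[1] N. Marić, *Hierarchical threshold structure in Max-Cut with geometric edge weights*, arXiv:2603.08876 (2026).

[2] J. Cooper and A. Dutle, *Greedy Galois games*, Amer. Math. Monthly 120 (2013), 441–451.

[3] J. Shallit, *The speed of convergence in the Cooper–Dutle dueling game*, arXiv:2605.00194 (2026).

[4] T. Khovanova and T. Madhavarapu, *Fair duels after a false start*, arXiv:2610.00880 (2026).

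[5] N. Metropolis, M. L. Stein and P. R. Stein, *On finite limit sets for transformations on the unit interval*, J. Combin. Theory Ser. A 15 (1973), 25–44.

[6] B. Derrida, A. Gervois and Y. Pomeau, *Iteration of endomorphisms on the real axis and representation of numbers*, Ann. Inst. H. Poincaré Sect. A 29 (1978), 305–356.

[7] J. Milnor and W. Thurston, *On iterated maps of the interval*, in Dynamical Systems, Lecture Notes in Math. 1342, Springer, 1988, 465–563.

[8] P. J. Carstensen, *Complexity of some parametric integer and network programming problems*, Math. Programming 26 (1983), 64–75.

[9] G. Tiozzo, *Galois conjugates of entropies of real unimodal maps*, arXiv:1310.7647 (2013).
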